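# A Short Proof of the Gordon–Olshen Theorem on Efficient Classification

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Gordon and Olshen on majority vote in a data-dependent partition of $\mathbb R^d$ into boxes. The two populations are arbitrary, and the training samples have comparable sizes. The rule is asymptotically Bayes risk efficient if most observations lie in boxes which contain more than $k(n)$ observations and result from sufficiently many quantile cuts on each axis. The proof needs no densities, no control of diameters, and no separate treatment of atoms. It requires only $k(n)/\log n\to\infty$, in place of $k(n)/n^{1/2}\to\infty$.

*Key words and phrases.* Recursive partitioning, quantile cuts, universal consistency.

## 1. Introduction and summary

This paper gives a short proof of the main result, Proposition (4.01), of Gordon and Olshen (1978), which we cite as GO. That result establishes the asymptotic efficiency of variants of the rules of Anderson (1966), Friedman (1977) and others. The partition may depend on the population labels, and the parent distributions may be any mixtures of discrete, singular and absolutely continuous laws. We keep all of this generality. The only results we quote are the law of large numbers and Hoeffding's bound for the binomial distribution. We begin with the earlier arguments.

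The proof in GO has two parts. The first shows that when the boxes shrink on a set of full measure, ratios of empirical frequencies estimate a Radon–Nikodym derivative. It uses martingale convergence along specially chosen subsequences and an inequality of Kiefer (1961). The second shows that quantile cuts make the boxes shrink. For this, a norm of the partition is transferred from the empirical to the true distribution, the axes are rescaled, and the atoms of the marginals are examined separately. Gordon and Olshen (1980, 1984) carried the subject further, to regression.

Later work replaced the first part by more general arguments. Breiman, Friedman, Olshen and Stone (1984, Chapter 12) and Lugosi and Nobel (1996) obtained consistency theorems for data-dependent partitions from Vapnik–Chervonenkis theory; see also Devroye, Györfi and Lugosi (1996, Chapter 21). The improvement from $n^{1/2}$ to $\log n$ is familiar from that work. These general theorems, however, *assume* that the cells shrink in diameter, as does their recent adaptation by Angelim and Leite (2026). The shortest previous route to GO's result known to us therefore needs one of them together with the second part of GO's proof. Treatments of median trees commonly simplify that part by assuming nonatomic marginals, as in Biau and Devroye (2013).

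We do not show that boxes shrink. Majority vote minimizes empirical risk among unions of boxes, so it is enough to approximate each fixed Borel set, in empirical measure, by such a union. The sets which can be approximated form a $\sigma$-field, so it is enough to approximate half-spaces. Lemma (3.04) does this directly from the empirical norm of the partition. It rests on the fact that $P\{Z'\le Z\}\ge\frac12$ for independent, identically distributed real variables, with or without atoms. The transfer of the norm, the rescaling, the study of atoms and the estimation of densities all become unnecessary.

This use of half-spaces is our contribution. The other ingredients are borrowed, although we prove them. The norm, and its contraction under quantile cuts in Lemma (3.03), are due to GO. The view of majority vote as empirical risk minimization is standard (Devroye, Györfi and Lugosi (1996)). Lemma (2.03) is an instance of the sample compression argument of Littlestone and Warmuth (1986), a method which Hanneke, Kontorovich, Sabato and Weiss (2021) applied to majority vote in Voronoi cells.

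**(1.01)** *Notation and standing assumptions.* A *rectangle* is a product of $d$ intervals of any type, possibly unbounded or degenerate. The feature space is a rectangle $U$, for instance $\mathbb R^d$ or the unit cube, and $F$ and $G$ are arbitrary Borel probability measures on $U$. Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent observations from $F$ and $G$ respectively. At stage $n$ we see the first $n_F$ of the $X$'s and the first $n_G$ of the $Y$'s. As in GO, these numbers are nonrandom, $n_F+n_G=n$, and $\min(n_F,n_G)\ge\theta n$ for some $\theta>0$ and all large $n$. The empirical measures are $\hat F$ and $\hat G$.

The prior probabilities $\pi_F,\pi_G$ are positive, and the losses $l_F,l_G$ are scaled to lie in $[0,1]$. Put
$$H=\pi_FF+\pi_GG,\qquad \hat H=\pi_F\hat F+\pi_G\hat G .$$
We identify a rule with the Borel set $A$ of points it assigns to $F$. Its risk is
$$R(A)=\pi_Fl_F\,F(A^c)+\pi_Gl_G\,G(A),$$
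and $\hat R(A)$ is the same expression in $\hat F$ and $\hat G$. The Bayes risk is $R^*=\inf_AR(A)$.

**(1.02)** *The rule.* Let $Q^{(n)}$ be a finite partition of $U$ into boxes, as defined in (2.01), which depends measurably on the data. The majority rule $T_n$ is the union of those $B\in Q^{(n)}$ for which
$$\pi_Fl_F\,\hat F(B)>\pi_Gl_G\,\hat G(B).$$
When $\pi_Fl_F=\pi_Gl_G>0$ this is the rule GO (4.02). It is *asymptotically Bayes risk efficient* if $ER(T_n)\to R^*$.

Section 2 reduces efficiency to the approximation of half-spaces. Section 3 obtains that approximation from quantile cuts. Section 4 combines the two. Section 5 contains three extensions, none of which is needed for the main theorem.

## 2. Consistent estimation of risks

We first say what is required of a box.

**(2.01)** For a nonempty set $B$, let $a_i(B)$ and $b_i(B)$ be the infimum and supremum of $x_i$ over $x\in B$. We call $B$ a *box* if

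(i) it is a union of at most $2d+1$ rectangles, and

(ii) it contains every $x$ such that, for each $i$, either $a_i(B)<x_i<b_i(B)$ or $a_i(B)=x_i=b_i(B)$.

Nonempty rectangles are boxes. So are the boxes of GO (2.06), which are rectangles with at most one rectangular piece of each face adjoined.

**(2.02)** Given positive numbers $k(n)$, let $S_n$ be the union of those boxes of $Q^{(n)}$ which contain at most $k(n)$ of the $n$ observations. For a Borel set $A\subset U$, put
$$\delta_n(A)=\min_V\hat H(A\triangle V),$$
where $V$ ranges over all unions of boxes of $Q^{(n)}$, including the empty union. A *half-space* is a set $\{x\in U\mid x_i\le t\}$.

We use the following inequality of Hoeffding (1963). If $Z$ is binomial with $N'$ trials and $u>0$, then each of $P\{Z-EZ\ge u\}$ and $P\{EZ-Z\ge u\}$ is at most $\exp(-2u^2/N')$.

**(2.03) LEMMA.** *Let $\hat F$ be the empirical measure of $N$ independent observations from $F$. Let $\Delta$ be the supremum of $\hat F(C)-F(C)$ over all unions $C$ of at most $r$ rectangles, and put $s=2dr$. Then for every $\varepsilon>0$,*
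$$P\{\Delta>\varepsilon+s/N\}\le N^se^{-2N\varepsilon^2}.$$

PROOF. Since $\Delta\le1$, we may assume $s<N$. Let $C$ be such a union with $\hat F(C)>0$. Discard its rectangles which contain no observation, and shrink each of the others to the smallest rectangle containing the same observations. This preserves $\hat F(C)$ and does not increase $F(C)$. Each new rectangle is spanned by $2d$ observations, not necessarily distinct, which attain its extreme coordinates. Repeating rectangles if necessary, we see that the new set is one of the sets $C_J$, $J\in\{1,\dots,N\}^s$. Here $C_J$ is the union of the $r$ rectangles spanned by the successive groups of $2d$ observations named in $J$.

Fix $J$ and condition on the observations it names. Then $C_J$ is fixed, and the number $Z$ of the other observations which fall in it is binomial with at most $N$ trials. The named observations number at most $s$, so
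$$N[\hat F(C_J)-F(C_J)]\le s+Z-EZ .$$
By Hoeffding's inequality this exceeds $s+N\varepsilon$ with probability at most $e^{-2N\varepsilon^2}$. Sum over $J$. ∎

**(2.04) PROPOSITION.** *Suppose that $k(n)/\log n\to\infty$, that $\hat H(S_n)\to0$ in probability, and that $\delta_n(A)\to0$ in probability for every half-space $A$. Then $R(T_n)\to R^*$ in probability, and $ER(T_n)\to R^*$.*

PROOF. Consider the class of Borel sets $A$ for which $\delta_n(A)\to0$ in probability. It is a field, because $\delta_n(A^c)=\delta_n(A)$ and $\delta_n(A\cup A')\le\delta_n(A)+\delta_n(A')$. If sets $A_j$ of the class increase to $A$, then
$$\delta_n(A)\le\delta_n(A_j)+\hat H(A\setminus A_j).$$
By the law of large numbers the right side tends in probability to $H(A\setminus A_j)$, which is arbitrarily small for large $j$. So the class is a $\sigma$-field. It contains the half-spaces, and hence every Borel set.

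Next take $r=(2d+1)\lceil n/k(n)\rceil$, and let $\Delta_n$ be the larger of the suprema in (2.03) for the two samples. Since $r\log n=o(n)$ and both sample sizes lie between $\theta n$ and $n$, the lemma gives $\Delta_n\to0$ in probability. At most $n/k(n)$ boxes lie outside $S_n$. Thus if $V$ is any union of boxes, $V\setminus S_n$ is a union of at most $r$ rectangles, and
$$\hat F(V)-F(V)\le\hat F(V\setminus S_n)-F(V\setminus S_n)+\hat F(S_n)\le\Delta_n+\hat F(S_n).$$
The same holds for $G$. Therefore
$$R(T_n)-\hat R(T_n)=\pi_Fl_F[\hat F(T_n)-F(T_n)]+\pi_Gl_G[\hat G(T_n^c)-G(T_n^c)]\le\Delta_n+\hat H(S_n).$$

Finally, $T_n$ minimizes $\hat R$ among unions $V$ of boxes, since it makes the cheaper assignment in each box. Also $\hat R(V)\le\hat R(A)+\hat H(A\triangle V)$ for every Borel set $A$. Hence
$$R^*\le R(T_n)\le\hat R(A)+\delta_n(A)+\Delta_n+\hat H(S_n).\tag{2.05}$$
For fixed $A$ the right side tends in probability to $R(A)$, which can be made arbitrarily close to $R^*$. So $R(T_n)\to R^*$ in probability. The expectations converge because $0\le R\le1$. ∎

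## 3. Quantile cuts

This section is deterministic. Fix an axis $i$ and a probability measure $\mu$ on $U$. In the application $\mu$ will be $\hat H$.

**(3.01)** The *width* of a box, and the *$i$th norm* of a finite partition $Q$ into boxes, are
$$w(B)=\mu\{y\mid a_i(B)<y_i\le b_i(B)\},\qquad \|Q\|_i^\mu=\sum_{B\in Q}\mu(B)\,w(B).$$
This is the norm of GO (3.06).

**(3.02)** Let $Q_1,\dots,Q_M=Q$ be finite partitions of $U$ into boxes, each refining the one before, and let $\frac12\le p<1$. A box $B\in Q_j$ *receives an $i$th $p$-quantile cut at step $j$* in either of two cases. The first is that $a_i(B)=b_i(B)$. The second is that $B$ is the union of two distinct boxes $B',B''\in Q_{j+1}$ which have the same $a_h$ and $b_h$ as $B$ for all $h\ne i$, and which satisfy one of the following:

(i) $\mu(B')\le p\mu(B)$ and $\mu(B'')\le p\mu(B)$;

(ii) $\mu(B'')\le\mu(B')$ and $w(B'')\ge w(B')$.

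This includes all three kinds of cut in GO (3.03)–(3.05). Let $c(x)$ be the number of steps $j<M$ at which the box containing $x$ receives such a cut. The other refinements are unrestricted.

We state two lemmas and then prove them. The first says that quantile cuts make the norm small. The second says that a small norm permits the approximation of half-spaces.

**(3.03) LEMMA.** *For every $m\ge0$,*
$$\|Q\|_i^\mu\le p^m+\mu\{x\mid c(x)<m\}.$$

**(3.04) LEMMA.** *Let $Q$ be any finite partition of $U$ into boxes, let $A=\{x\in U\mid x_i\le t\}$, and let $V$ be the union of the boxes which meet $A$. Then*
$$\mu(A\triangle V)^2\le2\|Q\|_i^\mu .$$

PROOF OF (3.03). Widths do not increase on passing to smaller boxes. So when any box $B$ is subdivided, the sum of mass times width over its pieces is at most $\mu(B)w(B)$. We claim that for a quantile cut this sum is at most $p\mu(B)w(B)$.

If $a_i(B)=b_i(B)$, all the widths vanish. Otherwise write $\mu',\mu''$ and $w',w''$ for the masses and widths of $B',B''$. The open intervals $(a_i,b_i)$ of these two boxes are disjoint, since otherwise (2.01)(ii) would give the boxes a common point. The intervals $(a_i,b_i]$ are then disjoint too, so $w'+w''\le w(B)$. In case (i) the claim follows at once. In case (ii) it follows from $p\ge\frac12$ and
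$$2(\mu'w'+\mu''w'')=(\mu'+\mu'')(w'+w'')+(\mu'-\mu'')(w'-w'')\le\mu(B)w(B).$$

For $B\in Q_j$, let $c_j(B)$ count the quantile cuts received by the boxes containing $B$ at steps before $j$. By what we have shown,
$$\sum_{B\in Q_j}p^{-c_j(B)}\mu(B)w(B)$$
is nonincreasing in $j$. It is at most $1$ for $j=1$, and hence for $j=M$. So the boxes of $Q$ on which $c\ge m$ contribute at most $p^m$ to the norm. The others contribute at most their total mass. ∎

PROOF OF (3.04). Since $A\subset V$, the set $D=A\triangle V$ equals $V\setminus A$. Let $x\in D$, and let $B(x)$ be its box. That box meets $A$, so every $y\in D$ with $y_i\le x_i$ satisfies
$$a_i(B(x))\le t<y_i\le x_i\le b_i(B(x)).$$
Therefore
$$\|Q\|_i^\mu\ \ge\ \int_Dw(B(x))\,\mu(dx)\ \ge\ (\mu\times\mu)\{(x,y)\in D\times D\mid y_i\le x_i\}\ \ge\ \tfrac12\mu(D)^2 .$$
The last inequality holds because the displayed set of pairs and its image under $(x,y)\mapsto(y,x)$ have equal measure and cover $D\times D$. ∎

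## 4. Efficient rules

The main theorem now follows from (2.04), (3.03) and (3.04).

**(4.01) THEOREM.** *In the setting of* (1.01) *and* (1.02), *assume* (a), *and assume that for each axis $i$ either* (b) *or* (b′) *holds.*

(a) *There is a sequence $k(n)$ with $k(n)/\log n\to\infty$ such that the total $\hat H$-measure of the boxes of $Q^{(n)}$ containing more than $k(n)$ observations tends to $1$ in probability.*

(b) *Each $Q^{(n)}$ is the last of a finite sequence of successively refined partitions into boxes, and there are $m_n\ge0$ and $p_n\in[\frac12,1)$ with $p_n^{m_n}\to0$ such that*
$$\hat H\{x\mid c^{(n)}(x)\ge m_n\}\to1\quad\textit{in probability.}$$
*Here $c^{(n)}(x)$ counts the $i$th $p_n$-quantile cuts relative to $\hat H$, as in* (3.02).

(b′) *$\|Q^{(n)}\|_i^{\hat H}\to0$ in probability.*

*Then, for arbitrary $F$ and $G$, $R(T_n)\to R^*$ in probability, and $T_n$ is asymptotically Bayes risk efficient.*

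PROOF. By (3.03) with $\mu=\hat H$, (b) implies (b′). By (3.04), a half-space $A$ on axis $i$ satisfies $\delta_n(A)^2\le2\|Q^{(n)}\|_i^{\hat H}$, so $\delta_n(A)\to0$ in probability. Condition (a) supplies the remaining hypotheses of (2.04). ∎

**(4.02)** The theorem contains Proposition (4.01) of GO. Their conditions (b) and (c) imply our (a). Their (a) and (e), the latter imposed on every axis, imply our (b). Their (e′) is our (b′). We have not used their requirements that $k(n)/n\to0$, that $m_n$ and $p_n$ be monotone, or that the algorithm be invariant under monotone transformations of the axes. The case $\pi_Fl_F\ne\pi_Gl_G$, discussed in their Section 5, is included.

## 5. Extensions

Small changes in the argument give three further results.

**(5.01)** *Almost sure convergence.* If the hypotheses of (4.01) hold almost surely rather than in probability, then $R(T_n)\to R^*$ almost surely.

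Indeed, the bound of (2.03), as applied in (2.04), is eventually at most $\exp(s\log n-2\theta n\varepsilon^2)$ with $s\log n=o(n)$. This is summable, so $\Delta_n\to0$ almost surely. The rest of the proof goes through with the strong law of large numbers, since (2.05) is needed only for a sequence of sets whose risks tend to $R^*$. This conclusion concerns the risk. Olshen (2007) shows that the decisions of an efficient tree rule at a test point need not converge almost surely to the Bayes decision.

**(5.02)** *The diameter criterion.* Theorem (2.36) of GO has hypotheses in terms of the true distribution, and it too follows from (2.04). Suppose that $k(n)/\log n\to\infty$ and that $H(S_n)\to0$ in probability. Suppose also that, almost surely, there is a set $K$ with $H(K)=1$ such that $\operatorname{diam}(B^{(n)}(x)\cap K)\to0$ for all $x\in K$, where $B^{(n)}(x)$ is the box containing $x$. Then $T_n$ is asymptotically Bayes risk efficient.

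To see this, note that (2.03) also holds for $F(C)-\hat F(C)$, with $(N+1)^s$ in place of $N^s$. Instead of shrinking a rectangle, enlarge each side to the largest interval containing the same observed coordinates. That interval is open, and each of its endpoints is infinite or is a coordinate of an observation. The same conditioning then applies, with the lower binomial tail. Hence, with $r$ as in (2.04), the supremum $\Delta_n'$ of $|\hat H(C)-H(C)|$ over unions of at most $r$ rectangles tends to $0$ in probability. Taking $C=S_n^c$ shows that $\hat H(S_n)\to0$ in probability.

Let $A$ be a half-space, and let $V_n$ be the union of the boxes meeting $A\cap K$. Every point of $A\cap K$ lies in $V_n$. Every point of $K\setminus A$ is at positive distance from $A$, so it eventually lies outside $V_n$. Thus $H(A\triangle V_n)\to0$ almost surely. For any union $V$ of boxes, $A\triangle V$ meets each box $B$ in $B\cap A$ or $B\setminus A$, so $(A\triangle V)\setminus S_n$ is a union of at most $r$ rectangles. Consequently
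$$\delta_n(A)\le\min_VH(A\triangle V)+\Delta_n'+\hat H(S_n)\to0$$
in probability, and (2.04) applies.

**(5.03)** *Ordinary trees need no logarithm.* Suppose that $Q^{(n)}$ is obtained from $\{U\}$ by repeatedly splitting a rectangle according to whether $x_i\le t$, or according to whether $x_i<t$. Then (4.01) holds with $k(n)\to\infty$ in place of $k(n)/\log n\to\infty$.

The logarithm entered only through the factor $N^s$ in (2.03). That lemma is now needed only for sets $C$ which are unions of at most $r$ leaves of a single such tree. Shrink $C$ as before, and let $I$ be the set of indices of the spanning observations, so that $u=|I|\le s$. The leaves divide $I$ into blocks, and the shrunken set is the union of the rectangles spanned by these blocks.

Given the observations indexed by $I$, we count the possible divisions. Delete every split which sends none of these observations to one side, together with that side. Each remaining split is determined, as a split of these observations, by its axis and by the number it sends to the left. (Leboeuf, LeBlanc and Marchand (2022) also count splits by the sizes of their parts.) So the division is determined by the shape of the tree, the axes, and the numbers of observations in the leaves. There are at most $4^j$ shapes with $j$ splits, so the number of divisions is at most
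$$\sum_{j=0}^{u-1}4^jd^j\binom{u-1}{j}=(4d+1)^{u-1}.$$
We now condition on the observations indexed by $I$, as in (2.03), and sum over $I$. For $s<N$, the factor $N^s$ is replaced by
$$\sum_{u=1}^s\binom Nu(4d+1)^{u-1}\le\left(\frac{(4d+1)eN}{s}\right)^{s}.$$
If $k(n)\to\infty$, then $s/N\to0$ and this factor is $e^{o(N)}$. Hence the supremum over these sets $C$ tends to $0$ in probability, and the rest of the proof is unchanged.

## References

ANDERSON, T. W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis* (P. R. Krishnaiah, ed.) 5–27. Academic Press, New York.

ANGELIM, F. and LEITE, A. (2026). Partition Tree: conditional density estimation over general outcome spaces. arXiv:2602.04042.

BIAU, G. and DEVROYE, L. (2013). Cellular tree classifiers. arXiv:1301.4679.

BREIMAN, L., FRIEDMAN, J. H., OLSHEN, R. A. and STONE, C. J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, CA.

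DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

FRIEDMAN, J. H. (1977). A recursive partitioning decision rule for nonparametric classification. *IEEE Trans. Computers* **C-26** 404–408.

GORDON, L. and OLSHEN, R. A. (1978). Asymptotically efficient solutions to the classification problem. *Ann. Statist.* **6** 515–533.

GORDON, L. and OLSHEN, R. A. (1980). Consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.* **10** 611–627.

GORDON, L. and OLSHEN, R. A. (1984). Almost surely consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.* **15** 147–163.

HANNEKE, S., KONTOROVICH, A., SABATO, S. and WEISS, R. (2021). Universal Bayes consistency in metric spaces. *Ann. Statist.* **49** 2129–2150.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

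KIEFER, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

LEBOEUF, J.-S., LEBLANC, F. and MARCHAND, M. (2022). Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781.

LITTLESTONE, N. and WARMUTH, M. K. (1986). Relating data compression and learnability. Unpublished manuscript, Univ. of California, Santa Cruz.

LUGOSI, G. and NOBEL, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* **24** 687–706.

OLSHEN, R. A. (2007). Tree-structured regression and the differentiation of integrals. *Ann. Statist.* **35** 1–12.
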